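\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Conjecture}[Theorem]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\title{Critical Exponent for Roots of Real Hadamard Powers\\ of Polynomials of Large Degree with Comparable Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raising the coefficients of a polynomial to a real power $t>0$ gives its $t$-th finite free multiplicative power, convolved with a fixed polynomial. Suppose that the roots stay in a compact subset of $(0,\infty)$ and have a limit distribution. We prove that the resulting polynomials are real-rooted in all large degrees if and only if $t=1$ or $t\ge2$. For every other $t$, a positive proportion of the roots is non-real. For $t>2$ and arbitrary positive roots, at most $C_t(1+\log\kappa)$ roots are non-real, where $\kappa$ is the ratio of the extreme roots of the original polynomial.
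\end{abstract}

\section{Introduction}

\subsection{Real powers in free probability theory}

Let $\mu$ be a probability measure on $(0,\infty)$. Belinschi and Bercovici \cite{BB} showed that the free multiplicative convolution power $\mu^{\boxtimes t}$, whose S-transform is $S_\mu^t$, exists for every real $t\ge1$. The law of large numbers (LLN) of Tucci \cite{T} and Haagerup and M\"oller \cite{HM} describes these powers when the exponent is large.

For a fixed exponent, they become explicit after one more convolution. Let ${\bf b}_{1/t}$ be the positive Boolean stable law of index $1/t$, with ${\bf b}_1=\delta_1$. By a theorem of Arizmendi and Hasebe \cite{AH}, the measure
\begin{equation}\label{eq:AH}
\nu_t(\mu):=\mu^{\boxtimes t}\boxtimes{\bf b}_{1/t},\qquad t\ge1,
\end{equation}
is the law of $X^tY$, where $X\sim\mu$ and $Y\sim{\bf b}_{1/t}$ are classically independent.

\subsection{Finite free probability and main results}

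Let $p(x)=\sum_{k=0}^d(-1)^ke_kx^{d-k}$ be a monic polynomial with positive roots $\Lambda=\{\lambda_1\ge\dots\ge\lambda_d\}$, so that $e_k=e_k(\Lambda)$ is the $k$-th elementary symmetric polynomial. Put
\[
\widetilde e_k:=\frac{e_k}{\binom dk},\qquad \mu_p:=\frac1d\sum_{i=1}^d\delta_{\lambda_i},\qquad \kappa(p):=\frac{\lambda_1}{\lambda_d}.
\]
The finite free multiplicative convolution $\boxtimes_d$ of \cite{MSS} multiplies the numbers $\widetilde e_k$, so $p^{\boxtimes_dn}$ is obtained by raising them to the power $n$. From this, Fujie and Ueda \cite{FU} deduced a finite LLN: the $n$-th root of the $i$-th root of $p^{\boxtimes_dn}$ tends to $\widetilde e_i/\widetilde e_{i-1}$. They conjectured that the free LLN is recovered as $d\to\infty$, and this was proved in \cite{AFPU}.

The formula for $p^{\boxtimes_dn}$ makes sense for real exponents, and the argument of \cite{FU} needs only that the roots be real. This leads us to ask for which real exponents the finite theory reproduces the free one. We answer this for the family \eqref{eq:AH}. Its finite counterpart is the {\it Hadamard power}
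\[
p^{[t]}(x):=\sum_{k=0}^d(-1)^ke_k^{\,t}x^{d-k}=\big(p^{\boxtimes_dt}\boxtimes_dB_{d,t}\big)(x),\qquad
B_{d,t}(x):=\sum_{k=0}^d(-1)^k\binom dk^tx^{d-k}.
\]

For integer $t$, the roots of $p^{[t]}$ are positive by Mal\'o's theorem. For real $t$, Hutchinson's criterion \cite{H} applies once $t$ is large, but for $p=(x-1)^d$ it requires $t$ to be of order $d$. Non-integer Hadamard powers have also been studied for Hurwitz stability; see \cite{BBC} for counterexamples and sufficient conditions, and \cite{AAG} for degree five.

The closest work is that of Kabluchko and Marynych \cite{KM} on the real-rootedness of $B_{d,t}$, which is the case of coinciding roots, and of the {\it Le Roy function}
\[
L_t(x):=\sum_{k\ge0}\frac{x^k}{(k!)^t}.
\]
In particular, it follows from \cite[Theorem 8.3]{KM} that $L_t$ has only real zeros for $t\ge2$. In these cases the gamma function continues the coefficients analytically in $k$. No such formula is available for a general $p$. We show that the critical exponent is nevertheless the same for every root distribution with compact support in $(0,\infty)$.

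\begin{Theorem}[critical exponent]\label{thm:main}
Let $p_d$, for infinitely many $d$, be monic polynomials of degree $d$ with roots in a fixed compact subset of $(0,\infty)$. Assume that $\mu_{p_d}\xrightarrow{w}\mu$, and let $t>0$.
\begin{enumerate}
\item[\rm(1)] If $t=1$ or $t\ge2$, then $p_d^{[t]}$ has only positive roots for all large $d$, and its empirical root distribution converges weakly to $\nu_t(\mu)$.
\item[\rm(2)] For every other $t$ there is $c>0$ such that, for all large $d$, at least $cd$ roots of $p_d^{[t]}$ are non-real and lie at distance at least $c$ from $[0,\infty)$.
\end{enumerate}
\end{Theorem}

Thus for $1<t<2$ the measure $\nu_t(\mu)$ exists, but the finite model does not converge to it. Above the critical exponent we also obtain statements that need no fixed compact set.

\begin{Theorem}\label{thm:uniform}
All polynomials $p$ and $p_d$ below are monic of degree $d$ with positive roots.
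\begin{enumerate}
\item[\rm(1)] For every $\delta>0$ there is $D_\delta$ such that, if $d\ge D_\delta\,\kappa(p)$, then $p^{[t]}$ has only positive roots for all $t\ge2+\delta$.
\item[\rm(2)] For every $t>2$ there is $C_t$ such that, for every $p$ and every interval $I\subset(0,\infty)$,
\[
\Big|\#\big\{\text{roots of }p^{[t]}\text{ in }I\big\}-d\,\nu_t(\mu_p)(I)\Big|\le C_t\big(1+\log\kappa(p)\big).
\]
In particular, at most $C_t(1+\log\kappa(p))$ roots are non-real.
\item[\rm(3)] If $t>2$ and $\mu_{p_d}$ converges weakly to a probability measure $\mu$ on $(0,\infty)$, then all but $o(d)$ roots of $p_d^{[t]}$ are positive, and its empirical root distribution converges weakly to $\nu_t(\mu)$.
\end{enumerate}
\end{Theorem}

The constants come from compactness and are not explicit. We do not prove that $p^{[t]}$ is real-rooted for every $p$ and every $t\ge2$; see Conjecture~\ref{conj}.

The difficulty is that the alternating sum defining $p^{[t]}$ can be exponentially smaller than its terms, so asymptotic formulas for the coefficients do not suffice. We interpolate the {\it squares} $e_k^2$ exactly by an entire function and raise this function to the power $t/2$. It can be controlled up to the angle $\pi/2$, while the relevant saddle point lies at the angle $\pi/t$. This is how the exponent $2$ enters.

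Section~\ref{sec2} fixes notation and recalls two classical theorems. Section~\ref{sec3} proves the assertions on real-rootedness and its failure. Section~\ref{sec4} compares the roots with $\nu_t(\mu)$ and ends with a conjecture.

\section{Preliminaries}\label{sec2}

\subsection{Boolean stable mixtures}

The law ${\bf b}_{1/t}$ is determined by $\int\frac{ux}{1+ux}\,{\bf b}_{1/t}(\dd u)=\frac{x^{1/t}}{1+x^{1/t}}$ for $x>0$. Hence \eqref{eq:AH} gives
\begin{equation}\label{eq:log}
\int\log(1+ux)\,\nu_t(\mu)(\dd u)=t\int\log\big(1+\lambda x^{1/t}\big)\,\mu(\dd\lambda),\qquad x>0.
\end{equation}
For $t>1$, Stieltjes inversion gives
\begin{equation}\label{eq:tail}
\nu_t(\mu)\big((\ee^{-ty},\infty)\big)=\frac t\pi\int\arg\big(1+\lambda\ee^{y+\ii\pi/t}\big)\,\mu(\dd\lambda),\qquad y\in\R.
\end{equation}

\subsection{Polynomials with positive roots}

We work with
\[
f(z):=\prod_{i=1}^d(1+\lambda_iz),\qquad F_t(x):=\sum_{k=0}^de_k^{\,t}x^k.
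\]
The roots of $p^{[t]}$ are the numbers $-1/x$ with $F_t(x)=0$. In particular, its real roots are positive. Comparing each sum with its largest term, we get
\begin{equation}\label{eq:crude}
(d+1)^{-t}f\big(x^{1/t}\big)^t\le F_t(x)\le(d+1)f\big(x^{1/t}\big)^t,\qquad x>0.
\end{equation}

For $|\Im w|<\pi$ and $y\in\R$, put
\[
\varphi(w):=\sum_{i=1}^d\log(1+\lambda_i\ee^w),\qquad V(y):=\varphi''(y)=\sum_{i=1}^d\frac{\lambda_i\ee^y}{(1+\lambda_i\ee^y)^2}.
\]
The quantity $V(y)$ is a smoothed count of the roots comparable to $\ee^{-y}$, and $|V'|\le V$. Since $\frac12(1+|z|)^2\le|1+z|^2\le(1+|z|)^2$ for $\Re z\ge0$, we have for $0\le\theta\le\pi/2$
\begin{equation}\label{eq:compare}
V(y)\sin\theta\le\Im\varphi'(y+\ii\theta)\le2V(y)\sin\theta,\qquad|\varphi''(y+\ii\theta)|\le2V(y).
\end{equation}

We use two classical results; see \cite{RS}.
\begin{itemize}
\item {\it Mal\'o's theorem.} If $\sum a_kx^k$ and $\sum b_kx^k$ have only negative zeros, then so does $\sum a_kb_kx^k$.
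\item {\it The Grace--Walsh--Szeg\H{o} theorem.} If a polynomial $A(z_1,\dots,z_d)$ is symmetric and affine in each variable, and $z_1,\dots,z_d$ lie in a closed disc, then $A(z_1,\dots,z_d)=A(z,\dots,z)$ for some $z$ in that disc.
\end{itemize}

\section{Main result}\label{sec3}

\subsection{An asymptotic formula on the negative axis}

The next formula is uniform over all polynomials with positive roots.

\begin{Proposition}\label{prop:asym}
Let $J\subset(2,\infty)$ be compact. For $t\in J$ and $y\in\R$, put
\[
E:=t^{-1/2}\big(2\pi\varphi''(y+\ii\pi/t)\big)^{(1-t)/2}\ee^{t\varphi(y+\ii\pi/t)},\qquad
Z:=\frac{\varphi'(y+\ii\pi/t)-\varphi'(y)}{V(y)},
\]
with the principal power. Then, for $j=0,1$,
\begin{equation}\label{eq:asym}
\sum_{k=0}^d(-1)^k\Big(\frac{k-\varphi'(y)}{V(y)}\Big)^je_k^{\,t}\ee^{kty}=2\Re\big(Z^jE\big)+o(|E|)
\end{equation}
as $V(y)\to\infty$, uniformly in $d$, $p$, $y$ and $t\in J$.
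\end{Proposition}

It suffices to prove \eqref{eq:asym} along a subsequence of any sequence $(p_n,t_n,y_n)$ with $V(y_n)\to\infty$. We fix such a sequence and mostly omit the index $n$. We may assume that $t\to t_*>2$ and, after dilating the roots, that $y=0$. Write
\[
V:=V(0),\quad m:=\varphi'(0),\quad P_k:=\frac{e_k}{f(1)},\quad\zeta_k:=\frac{k-m}V,\quad G_n(w):=\frac{\varphi(w)-\varphi(0)-mw}V.
\]
Then $G_n(0)=G_n'(0)=0$. With $u_i:=\lambda_i/(1+\lambda_i)$, we have
\begin{equation}\label{eq:mix}
G_n''(w)=\int_{[0,1]}\frac{\rho_n(\dd u)}{(1-u)^2\ee^{-w}+2u(1-u)+u^2\ee^w},\qquad\rho_n:=\sum_i\frac{u_i(1-u_i)}V\delta_{u_i}.
\end{equation}
Along a subsequence, the probability measures $\rho_n$ converge weakly to a measure $\rho$. Hence $G_n\to G$ locally uniformly in $|\Im w|<\pi$, where $G$ is given by \eqref{eq:mix} with $\rho$ in place of $\rho_n$.

By \eqref{eq:mix}, $\Re G''>0$ on the strip $\Sigma:=\{|\Im w|<\pi/2\}$. This has three consequences. First, $\Re G$ is strictly convex on horizontal lines in $\Sigma$, convex on the two boundary lines, and strictly concave on vertical segments. Second, $\Im G'(w)$ has the sign of $\Im w$. Third, $G'$ is injective on $\Sigma$, as $\Sigma$ is convex. Let $w(\zeta)$ be its inverse on $\Omega:=G'(\Sigma)$, and put
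\[
g(\zeta):=G(w(\zeta))-\zeta w(\zeta),\qquad\text{so that}\qquad g'=-w,\quad g''=-\frac1{G''(w)}.
\]
The same statements hold for $G_n$, and the corresponding functions $w_n$ and $g_n$ converge to $w$ and $g$ locally uniformly on $\Omega$. Finally, put
\[
c:=\Re G(\ii\pi/2)<0,\qquad q(\zeta):=\Re g(\zeta)-\frac\pi2|\Im\zeta|-c,\qquad\Omega_\epsilon:=\{\zeta\in\Omega:q(\zeta)\ge\epsilon\}.
\]

\begin{Lemma}\label{lem:compact}
For $0<\epsilon<-c$, the set $\Omega_\epsilon$ is compact, and
\[
\sum_{k:\ \zeta_k\notin\Omega_\epsilon}P_k\le\ee^{V(c+\epsilon+o(1))}.
\]
\end{Lemma}

\begin{proof}
Let $R(y,\theta):=\Re G(y+\ii\theta)-y\Re G'(y+\ii\theta)$. If $w(\zeta)=y+\ii\theta$, then $\Re g(\zeta)=R(y,\theta)+\theta\Im\zeta$, so $q(\zeta)\le R(y,\theta)-c$. Since $\partial_yR=-y\Re G''$, we have $R(y,\theta)\le\Re G(\ii\theta)$. The right side tends to $c$ as $|\theta|\to\pi/2$. Thus $\theta$ stays away from $\pm\pi/2$ on $\Omega_\epsilon$.

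Both $R$ and $c$ are linear in $\rho$. Denote their values for $\rho=\delta_u$ by $R_u$ and $c_u$. For $0<u<1$,
\[
R_u(-\infty,\theta)=\frac{\log(1-u)}{u(1-u)},\qquad R_u(+\infty,\theta)=\frac{\log u}{u(1-u)},\qquad c_u=\frac{\log|1-u+\ii u|}{u(1-u)}.
\]
Also $R_0(y,\theta)=R_1(-y,\theta)=\ee^y(1-y)\cos\theta-1$ and $c_0=c_1=-1$. Hence $\max(R_u-c_u,0)$ decreases to $0$ as $y$ goes from $0$ to $\pm\infty$. By Dini's theorem, this is uniform in $u\in[0,1]$ and $|\theta|\le\pi/2$. So $y$ is bounded on $\Omega_\epsilon$, which is therefore compact.

It follows that $\Omega_\epsilon\cap\R=[G'(y_-),G'(y_+)]$, where $y_-<0<y_+$ and $R(y_\pm,0)=c+\epsilon$. Since $\sum_kP_k\ee^{V\zeta_ky}=\ee^{VG_n(y)}$, Markov's inequality bounds the two tails by $\exp\big(V(G_n(y_\pm)-y_\pm G'(y_\pm))\big)$. This proves the estimate.
\end{proof}

\begin{Lemma}\label{lem:interp}
There are entire functions $A_n$, real on $\R$, such that $A_n(\zeta_k)=P_k^2$ for all integers $k$ and, for each $0<\epsilon<-c$,
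\[
A_n(\zeta)=\frac{\ee^{2Vg_n(\zeta)}}{2\pi VG_n''(w_n(\zeta))}\,(1+o(1))\qquad\text{uniformly on }\Omega_\epsilon.
\]
\end{Lemma}

\begin{proof}
Set $P_k=0$ for $k\notin\{0,\dots,d\}$, and define
\[
Q(w):=\sum_kP_k^2\ee^{2(k-m)w},\qquad A_n(\zeta):=\frac1{\pi\ii}\int_{-\ii\pi/2}^{\ii\pi/2}Q(w)\ee^{-2V\zeta w}\,\dd w.
\]
Then $A_n$ is real on $\R$, and $A_n(\zeta_k)=P_k^2$ by orthogonality.

The mean of $f(z\ee^{\ii\alpha})f(z\ee^{-\ii\alpha})$ over $\alpha$ is $\sum e_k^2z^{2k}$. With $z=\ee^w$ and $b_i:=\lambda_iz/(1+\lambda_iz)^2$, this gives
\[
Q(w)=\ee^{2VG_n(w)}\frac1{2\pi}\int_{-\pi}^\pi\prod_i\big(1-4b_i\sin^2(\alpha/2)\big)\,\dd\alpha.
\]
Each factor is a convex combination of $1$ and $1-4b_i$, and
\[
|1-4b_i|=\Big|\frac{1-\lambda_iz}{1+\lambda_iz}\Big|^2=1-\frac{4\lambda_i\Re z}{|1+\lambda_iz|^2}.
\]
Therefore
\begin{equation}\label{eq:Qbound}
|Q(w)|\le\big|\ee^{2VG_n(w)}\big|,\qquad w\in\overline\Sigma.
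\end{equation}
On a compact subset of $\Sigma$, the same formula bounds the modulus of the product by $\exp(-c_1V\sin^2(\alpha/2))$ with $c_1>0$. There we also have $\sum b_i=VG_n''(w)$ and $\sum|b_i|^2=O(V)$. Substituting $\alpha=x/\sqrt V$ and using dominated convergence, we obtain
\begin{equation}\label{eq:Qasym}
Q(w)=\ee^{2VG_n(w)}\big(4\pi VG_n''(w)\big)^{-1/2}(1+o(1))
\end{equation}
locally uniformly in $\Sigma$.

Let $\zeta\in\Omega_\epsilon$, $w_0=y_0+\ii\theta_0:=w_n(\zeta)$ and $\Psi(w):=G_n(w)-\zeta w$. The point $w_0$ stays in a compact subset of $\Sigma$, and $\Psi(w_0)=g_n(\zeta)$, $\Psi'(w_0)=0$. Replace the path defining $A_n$ by the polygonal path through $-\ii\pi/2$, $y_0-\ii\pi/2$, $y_0+\ii\pi/2$, $\ii\pi/2$.

On the vertical side, concavity gives $\Re\Psi(w)\le\Re g_n(\zeta)-c_2|w-w_0|^2$, with $c_2>0$ independent of $\zeta$ and of large $n$. On each horizontal side $\Re\Psi$ is convex, so its maximum is at an endpoint. The endpoints $y_0\pm\ii\pi/2$ have just been treated, and
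\[
\Re\Psi(\pm\ii\pi/2)\le c+\frac\pi2|\Im\zeta|+o(1)\le\Re g_n(\zeta)-\epsilon+o(1).
\]
By \eqref{eq:Qbound}, the part of the path outside a fixed neighborhood of $w_0$ contributes an exponentially small multiple of $\ee^{2Vg_n(\zeta)}$. Near $w_0$, formula \eqref{eq:Qasym} and Laplace's method give
\[
\frac1\pi\big(4\pi VG_n''(w_0)\big)^{-1/2}\Big(\frac\pi{VG_n''(w_0)}\Big)^{1/2}\ee^{2Vg_n(\zeta)}(1+o(1)),
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:asym}]
Put $\theta_*:=\pi/t_*$. Then $Z=G_n'(\ii\pi/t)$ tends to $Z_*:=G'(\ii\theta_*)$. Write $\tau:=\Im Z$ and $\tau_*:=\Im Z_*>0$. The function $\theta\mapsto\Re G(\ii\theta)$ is strictly concave, with derivative $-\tau_*$ at $\theta_*<\pi/2$. Hence
\[
3\epsilon:=q(Z_*)=\Re G(\ii\theta_*)-(\pi/2-\theta_*)\tau_*-c
\]
is positive, and $3\epsilon<-c$. We have $|E|/f(1)^t=\ee^{V(a+o(1))}$, where
\begin{equation}\label{eq:a}
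a:=t_*\Re G(\ii\theta_*)=t_*(c+3\epsilon)+(t_*/2-1)\pi\tau_*.
\end{equation}

By Lemma~\ref{lem:interp}, $A_n^{t/2}$ has a holomorphic branch
\[
H(\zeta)=\ee^{tVg_n(\zeta)}\big(2\pi VG_n''(w_n(\zeta))\big)^{-t/2}(1+o(1))
\]
on $\{q>\epsilon/2\}$, obtained by taking principal powers of the last two factors. It satisfies $H(\bar\zeta)=\overline{H(\zeta)}$, and $H(\zeta_k)=P_k^t$ at the points $\zeta_k$ of this set. Choose a smooth function $0\le\chi\le1$, symmetric under conjugation, equal to $1$ on $\Omega_{2\epsilon}$ and supported in $\Omega_\epsilon$. Put $s:=m+V\zeta$. The Cauchy--Pompeiu formula on the strip $|\Im\zeta|\le\tau$ gives
\begin{equation}\label{eq:stokes}
\sum_k(-1)^k\chi(\zeta_k)\zeta_k^jP_k^t=-V\Im\int_{\R+\ii\tau}\frac{\chi\,\zeta^jH}{\sin\pi s}\,\dd\zeta-V\iint_{|\Im\zeta|\le\tau}\frac{\zeta^jH\,\bar\partial\chi}{\sin\pi s},
\end{equation}
where the last integral is with respect to area.

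By Lemma~\ref{lem:compact} and \eqref{eq:a}, removing $\chi$ from the left side changes it by at most $\ee^{V(a-t_*\epsilon+o(1))}$. (For $j=1$, the extra factor $|\zeta_k|$ is absorbed by the exponential weight in Markov's inequality.) On the support of $\bar\partial\chi$ we have $q\le2\epsilon$, and so
\[
|H(\zeta)|\,\ee^{-\pi V|\Im\zeta|}\le\exp V\big(t_*(c+2\epsilon)+(t_*/2-1)\pi|\Im\zeta|+o(1)\big).
\]
The function $\ee^{\pi V|\Im\zeta|}/|\sin\pi s|$ has integral $O(1)$ over $\Omega_\epsilon$. Since $t_*>2$ and $|\Im\zeta|\le\tau$, the area term is also at most $\ee^{V(a-t_*\epsilon+o(1))}$. Both errors are $o(|E|/f(1)^t)$.

On the line $\R+\ii\tau$ we have $1/\sin\pi s=-2\ii\,\ee^{\ii\pi s}(1+o(1))$. The function $tg_n(\zeta)+\ii\pi\zeta$ has a critical point at $Z$, with value $tG_n(\ii\pi/t)$. Its second derivative there is $-t/G_n''(\ii\pi/t)$, which has negative real part.

We check that $Z$ is the only maximum point of $\Re g_n$ on this line. If $\Im\zeta=\tau$ and $w_n(\zeta)=y_0+\ii\theta_0$, then horizontal convexity and vertical concavity give
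\[
\Re g_n(\zeta)\le\Re G_n(\ii\theta_0)+\tau\theta_0\le\Re G_n(\ii\pi/t)+\tau\pi/t=\Re g_n(Z),
\]
with equality only for $\zeta=Z$. The same holds for $g$ and $Z_*$. By compactness, the gap is uniform on the support of $\chi$ outside any neighborhood of $Z_*$.

Laplace's method now evaluates the first term on the right of \eqref{eq:stokes} as
\[
2\Re\Big[t^{-1/2}\big(2\pi VG_n''(\ii\pi/t)\big)^{(1-t)/2}\ee^{tVG_n(\ii\pi/t)+\ii\pi m}\big(Z^j+o(1)\big)\Big].
\]
This equals $2\Re[(Z^j+o(1))E]/f(1)^t$, as required.
\end{proof}

\begin{Corollary}\label{cor:simple}
For each compact $J\subset(2,\infty)$ there is $V_0$ such that $-\ee^{ty}$ is not a multiple zero of $F_t$ whenever $t\in J$ and $V(y)\ge V_0$.
\end{Corollary}

\begin{proof}
At a multiple zero both sums in \eqref{eq:asym} vanish, so $\Re E$ and $\Re(ZE)$ are $o(|E|)$. This is impossible, because \eqref{eq:compare} gives $|Z|\le\pi$ and $\Im Z\ge\sin(\pi/t)$.
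\end{proof}

\subsection{The extreme roots}

The extreme roots of $p^{[t]}$ correspond to bounded $V$, and they will be compared with the zeros of $L_t$. These are real by \cite{KM}, but we need them to be simple, so we give a direct proof. The positivity argument is in the spirit of P\'olya's theorem \cite{P} on trigonometric integrals of monotone functions.

\begin{Proposition}\label{prop:LeRoy}
For $t>2$, the function $L_t$ has no multiple negative zero.
\end{Proposition}

\begin{proof}
For $s=\sigma+\ii\tau$ with $-1<\sigma<d+1$, put
\[
a(s):=\frac{d!\,d^{-s}}{\Gamma(s+1)\Gamma(d-s+1)},\qquad M(s):=\frac{a(s)^t}{\sin\pi s}.
\]
With $\psi=\Gamma'/\Gamma$, let
\[
W(s):=-\frac{M'(s)}{M(s)}=t\big(\psi(s+1)-\psi(d-s+1)+\log d\big)+\pi\cot\pi s.
\]
We also allow $d=\infty$, for which $a(s)=1/\Gamma(s+1)$. The polynomials $T_d(x):=\sum_{k\le d}a(k)^tx^k$ converge to $L_t$ locally uniformly.

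\smallskip
{\it Step 1: a curve on which $W$ is real and increasing.}
The function $\Im\psi(\frac12+x+\ii\tau)$ is bounded and harmonic for $x>0$, with boundary values $\frac\pi2\tanh\pi\tau$. Let $C$ be a standard Cauchy variable. Poisson's formula, symmetrized in $C$, gives
\[
\Im\psi\big(\tfrac12+x+\ii\tau\big)=\frac\pi2\,\mathbb E\,\frac{\sinh2\pi\tau}{\cosh2\pi\tau+\cosh2\pi xC},\qquad x\ge0.
\]
For $-\frac12\le\sigma\le d+\frac12$, put $x_1:=\sigma+\frac12$ and $x_2:=d+\frac12-\sigma$. Then
\[
\Im W=\frac{\pi\,b(\sigma,\tau)\sinh2\pi\tau}{\cosh2\pi\tau-\cos2\pi\sigma},\qquad
b(\sigma,\tau):=\frac t2\sum_{i=1,2}\mathbb E\,\frac{\cosh2\pi\tau-\cos2\pi\sigma}{\cosh2\pi\tau+\cosh2\pi x_iC}-1.
\]
The term $i=2$ is absent if $d=\infty$.

For $-\frac12<\sigma<d+\frac12$, we have $\partial_\tau b>0$ when $\tau>0$, and $b(\sigma,\infty)\ge t/2-1>0$. Moreover, $b(\sigma,0)=-1$ at the integers, and $b(\sigma,0)\ge t/2-1>0$ at $\sigma=-\frac12$ and $\sigma=d+\frac12$. Let $\tau(\sigma)$ be the positive zero of $b(\sigma,\cdot)$ when $b(\sigma,0)<0$. Put $\tau(\sigma):=0$ for all other $\sigma\in(-1,d+1)$. The graph $\mathcal C$ of this continuous function passes above the poles of $M$. It lies in the level set $\Im W=0$, and so it is piecewise smooth.

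The function $W$ increases strictly along $\mathcal C$. Indeed, where $\tau(\sigma)>0$ we have $\Re W'=\partial_\tau\Im W>0$, so $\dd\sigma/\dd W=\Re(1/W')>0$. On the real pieces inside $[-\frac12,d+\frac12]$ we have $W'=\pi^2b(\sigma,0)/\sin^2\pi\sigma\ge0$. On $(-1,-\frac12]$, the reflection formula gives $W'\ge(t-1)\psi'(\sigma+1)-\psi'(-\sigma)>0$. The other end is symmetric.

Also $W\to-\infty$ at the left end of $\mathcal C$ and $W\to+\infty$ at the right end. For $d=\infty$, the latter holds because $b(\sigma,\tau)\to-1$ as $\sigma\to\infty$ with $\tau$ fixed. Thus $\tau(\sigma)\to\infty$ and $W=t\log|s|+O(1)$. We may therefore parametrize $\mathcal C$ as $s(v)$, $v\in\R$, with $W(s(v))=v$.

\smallskip
{\it Step 2: signs.}
Let $d<\infty$ and $y\in\R$. Put $K(y):=M(s(y))\ee^{ys(y)}$ and $h(v):=\int_y^v(v'-y)\,\dd s(v')$. Since $\Re s$ is increasing, $\Re h(v)>0$ for $v\ne y$. The function $M$ vanishes at both ends of $\mathcal C$. The residue theorem gives
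\[
T_d(-\ee^y)=-\Im\int_{\mathcal C}M(s)\ee^{ys}\,\dd s=-\Im\big(K(y)I(y)\big),\qquad I(y):=\int_\R\ee^{-h(v)}\,\dd s(v).
\]
We have $\ee^{-h}\dd s=\dd(1-\ee^{-h})/(v-y)$, and $h(v)=O(|v-y|^{1+\beta})$ near $y$ for some $\beta>0$. Integration by parts yields
\begin{equation}\label{eq:polya}
\Re I(y)=\Re\int_\R\frac{1-\ee^{-h(v)}}{(v-y)^2}\,\dd v\ge\int_\R\frac{1-\ee^{-\Re h(v)}}{(v-y)^2}\,\dd v>0.
\end{equation}

The function $K$ is negative near $-\infty$. Its argument increases by $(d+1)\pi$ in total, because $\mathcal C$ passes above $d+1$ simple poles. So there are $y_0<\dots<y_d$ with $K(y_j)=-(-1)^j\ii\,|K(y_j)|$. At these points
\begin{equation}\label{eq:signs}
T_d(-\ee^{y_j})=(-1)^j|K(y_j)|\Re I(y_j).
\end{equation}
Thus the $d$ zeros of $T_d$ are negative, simple, and separated by the points $-\ee^{y_j}$.

\smallskip
{\it Step 3: the limit $d\to\infty$.}
The functions $b$, $W$ and $M$ converge locally uniformly to their versions for $d=\infty$. By strict monotonicity, so do $\tau(\sigma)$ and $s(v)$. Hence, for $y$ in a bounded set and $d$ large, $|K(y)|$ is bounded away from $0$. So is $\Re I(y)$, by \eqref{eq:polya} and the bound
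\[
\Re h(v)\ge\tfrac12\Re\big(s(y+1)-s(y+\tfrac12)\big),\qquad v\ge y+1.
\]
If $L_t$ had a multiple negative zero, then two zeros of $T_d$ would converge to it by Hurwitz's theorem. A point $-\ee^{y_j}$ between them would satisfy $T_d(-\ee^{y_j})\to0$. This contradicts \eqref{eq:signs}.
\end{proof}

\subsection{Exponents above two}

\begin{proof}[Proof of Theorem \ref{thm:uniform}\,(1)]
We may assume $\delta<1$. We claim that $F_t$ has no multiple negative zero for $t\in[2+\delta,4]$, once $d/\kappa(p)$ is large.

Otherwise there is a sequence of counterexamples with $d/\kappa\to\infty$ and $t\to t_*>2$. Dilating the roots, we place the multiple zero at $-1$. By Corollary~\ref{cor:simple}, $V(0)$ is bounded. If $\lambda_d\le1\le\lambda_1$, then all roots lie in $[1/\kappa,\kappa]$ and $V(0)\ge d/(4\kappa)$. So eventually all roots lie on one side of $1$. Replacing them by their reciprocals reverses the coefficients of $F_t$, up to a constant factor. We may therefore assume $\lambda_1<1$.

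Then $e_1\le4V(0)$ is bounded, and $\lambda_1\le\kappa e_1/d\to0$. Along a subsequence $e_1\to r$, and hence $e_k\to r^k/k!$ for each $k$. Since $e_k\le e_1^k/k!$, we get $F_t(x)\to L_{t_*}(r^{t_*}x)$ locally uniformly. The limit has a multiple zero at $-1$. This forces $r>0$ and contradicts Proposition~\ref{prop:LeRoy}. The claim follows.

Fix $p$ as in the claim, and consider the set of $t\in[2+\delta,4]$ for which $F_t$ has only negative zeros. It is closed. It is open, because those zeros are simple. It contains $3$ by Mal\'o's theorem, so it is the whole interval. Any $t>4$ is the sum of a positive integer and a number in $[3,4]$, and Mal\'o's theorem applies again.
\end{proof}

Together with Mal\'o's theorem for $t=2$, this proves the real-rootedness in Theorem~\ref{thm:main}\,(1).

\subsection{Exponents below two}

Here the main contribution comes from a branch point at $k=-1$. Contour representations of this kind are classical for $L_t$; see \cite{G} and the references there. We extend one to general coefficients, at a fixed distance from the origin.

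\begin{Lemma}\label{lem:below}
Let $0<t<2$ and $t\ne1$. Suppose that the roots of $p_d$ lie in $[1-r,1]$, where $0<r<1$. There is $x_0\in(0,1)$ such that $d^{-1}\log|F_t(-x)|\to0$ for every $x\in(0,x_0)$.
\end{Lemma}

\begin{proof}
The polynomial $\gamma(s):=\sum_{j=0}^d\binom sj\widetilde e_j(\lambda_1-1,\dots,\lambda_d-1)$ satisfies $\gamma(k)=\widetilde e_k(\Lambda)$ for $0\le k\le d$. By the Grace--Walsh--Szeg\H{o} theorem, $\gamma(s)=\sum_{j\le d}\binom sjz^j$ for some $z=z(s)$ with $|z|\le r$. Fix $r_1\in(r,1)$. Cauchy's estimate on the circle of radius $r_1$ gives
\[
\gamma(s)=(1+z)^s+O\big((r/r_1)^d\ee^{C|s|}\big),\qquad\ee^{-C|s|}\le|(1+z)^s|\le\ee^{C|s|}.
\]
So for some $\eta\in(0,\frac14)$ and all large $d$, the function $\gamma$ has no zeros in $|s|\le2\eta d$, and $\log|\gamma|=O(d)$ there. Hence $(\log\gamma)''=O(1/d)$ in $|s|\le\eta d$. Put
\[
\ell(s):=\log\gamma(s)+\log\frac{d!}{\Gamma(d-s+1)}.
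\]
This function is real on the real axis, and $\ell''=O(1/d)$, $\ell(0)=0$, $\ell(1)=\log e_1$. Therefore, for $0\le k\le\eta d$ and $|s|\le\eta d$,
\[
e_k=\frac{\ee^{\ell(k)}}{k!},\qquad\ell(s)=s\log e_1+O\Big(\frac{1+|s|^2}d\Big).
\]

Let $N=\eta'd+O(1)$ be a half-integer, where $\eta'<\eta/2$ will be chosen small. Put $R:=e_1x^{1/t}$, so that $(1-r)dx^{1/t}\le R\le dx^{1/t}$. By the residue theorem,
\[
\sum_{k<N}e_k^{\,t}(-x)^k=-\Im\int M(s)\,\dd s,\qquad M(s):=\frac{\ee^{t\ell(s)}x^s}{\Gamma(s+1)^t\sin\pi s}.
\]
The integral may be taken along the polygonal path through $-1$, $-\frac32$, $-\frac32+\ii N$, $N+\ii N$, $N$, with boundary values from above on the first side. Indeed, $M$ is real on $(-1,0)$ and is $O(|s+1|^{t-1})$ near $-1$.

Write $s=\sigma+\ii\tau$. We use the inequality $|\Gamma(u+\ii\tau)|\ge\Gamma(u)(\cosh\pi\tau)^{-1/2}$, valid for $u\ge\frac12$, with $u=\sigma+2$. On the last three sides it gives
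\[
|M(s)|\le C|s+1|^t\Big(\frac{R^\sigma}{\Gamma(\sigma+2)}\Big)^t\exp\Big(-\big(1-\tfrac t2\big)\pi\tau+\frac{C_1|s|^2}d\Big).
\]
Choose $\eta'$ with $4C_1\eta'<(1-t/2)\pi$. The left side of the path then contributes $O(R^{-3t/2})$. On the top side we use $R^\sigma/\Gamma(\sigma+2)\le C\ee^R$. On the right side we use $R^N/\Gamma(N+2)\le(\ee R/N)^N$. If $x_0$ is small, both sides contribute amounts exponentially small in $d$. So do the omitted terms with $k>N$, since $e_k^tx^k\le(R^k/k!)^t$.

On the first side, $M=\ee^{\ii\pi t}|M|$. We conclude that
\[
F_t(-x)=\sin(\pi t)\int_{-3/2}^{-1}|M(s)|\,\dd s+O\big(R^{-3t/2}\big).
\]
The integral lies between positive constant multiples of $R^{-5t/4}$ and $R^{-t}$. Since $\sin\pi t\ne0$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(2)]
After a dilation we are in the setting of Lemma~\ref{lem:below}. The functions $u_d:=d^{-1}\log|F_t|$ are subharmonic and vanish at $0$. They are locally uniformly bounded above by \eqref{eq:crude}. So every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$ \cite[Theorem 4.1.9]{Ho}. Along it, the normalized zero counting measures converge vaguely to $\Delta u/2\pi$. By the Brelot--Cartan theorem \cite[Section 3.4]{Ra}, $\limsup u_d=u$ outside a polar set, and hence at almost every real point.

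Suppose the assertion fails. Then we can choose the subsequence so that $u$ is harmonic on $\C\setminus(-\infty,0]$. On the unit disc slit along $(-1,0]$, put
\[
U(x):=t\int\log\big(1+\lambda x^{1/t}\big)\,\mu(\dd\lambda).
\]
By \eqref{eq:crude}, $u=U$ on $(0,1)$. The harmonic functions $u$ and $\Re U$ are both symmetric under conjugation, so they agree on the slit disc. Now $\Re U$ extends continuously to the disc, and $u$ is the limit of its own area means. Hence they agree on the slit as well.

Lemma~\ref{lem:below} now gives, for all small $v>0$,
\[
0=u(-v^t)=t\sum_{n\ge1}\frac{(-1)^{n-1}}nv^n\cos\frac{n\pi}t\int\lambda^n\,\mu(\dd\lambda).
\]
Thus $\cos(\pi/t)=\cos(2\pi/t)=0$, which is impossible.
\end{proof}

\begin{Example}[repeated roots]
Fix any nonconstant monic polynomial $q$ with positive roots. Its ordinary powers $q^m$ all have the root distribution $\mu_q$. Hence $(q^m)^{[t]}$ is real-rooted for all large $m$ if and only if $t=1$ or $t\ge2$. The choice $q(x)=x-1$ gives the polynomials $B_{m,t}$ of \cite{KM}.
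\end{Example}

\section{Relation to free multiplicative convolution}\label{sec4}

It remains to identify the distribution of the roots.

\begin{proof}[End of the proof of Theorem \ref{thm:main}\,(1)]
For large $d$, the empirical root distribution $\omega_d$ of $p_d^{[t]}$ is a measure on $(0,\infty)$. By \eqref{eq:crude} and \eqref{eq:log},
\[
\int\log(1+ux)\,\omega_d(\dd u)=\frac1d\log F_t(x)\longrightarrow\int\log(1+ux)\,\nu_t(\mu)(\dd u),\qquad x>0.
\]
These functions are concave in $x$, so their derivatives converge too. Thus the Cauchy transforms converge on the negative axis, and $\omega_d\xrightarrow{w}\nu_t(\mu)$.
\end{proof}

For arbitrary positive roots we count sign changes instead. By \eqref{eq:tail},
\[
N(y):=\frac t\pi\Im\varphi(y+\ii\pi/t)=d\,\nu_t(\mu_p)\big((\ee^{-ty},\infty)\big).
\]
For $t>2$, the bounds \eqref{eq:compare} give $0\le N'\le2V$.

\begin{Lemma}\label{lem:count}
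For $t>2$ there are constants $V_0$ and $C$, depending only on $t$, with the following property. If $V\ge V_0$ on $[y_1,y_2]$, then $p^{[t]}$ has at least $N(y_2)-N(y_1)-C$ roots in $(\ee^{-ty_2},\ee^{-ty_1})$.
\end{Lemma}

\begin{proof}
In Proposition~\ref{prop:asym}, $E$ has the continuous argument
\[
\pi N(y)-\frac{t-1}2\arg\varphi''(y+\ii\pi/t),
\]
where $|\arg\varphi''|<\pi/2$. If $V_0$ is large, then $F_t(-\ee^{ty})$ has the sign $(-1)^j$ wherever this argument equals $j\pi$. The intermediate value theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}\,(2) and (3)]
Divide $[-\log\lambda_1,-\log\lambda_d]$ into at most $1+\log\kappa$ intervals of length at most $1$. Since $|V'|\le V$, each of them satisfies either $V\ge V_0$ throughout or $\int V\le\ee V_0$.

To the left of $-\log\lambda_1$, the function $V$ is increasing and $\int_{-\infty}^yV=\varphi'(y)\le2V(y)$. So this half-line splits into at most two intervals of the same two kinds. The right half-line is symmetric.

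We have divided $\R$ into at most $5+\log\kappa$ intervals. On each, either Lemma~\ref{lem:count} applies or $N$ increases by at most $2\ee V_0$. It follows that every interval $I\subset(0,\infty)$ contains at least
\[
d\,\nu_t(\mu_p)(I)-C'(1+\log\kappa)
\]
roots, where $C'$ depends only on $t$. Applying this to the components of $(0,\infty)\setminus I$ gives the upper bound. This proves (2).

Under the assumptions of (3), $V/d$ is bounded away from $0$ on each compact interval. Also $\nu_t(\mu_{p_d})(I)\to\nu_t(\mu)(I)$ for every interval $I$, by \eqref{eq:tail}. By Lemma~\ref{lem:count}, each compact interval $I\subset(0,\infty)$ contains at least $d\,\nu_t(\mu)(I)-o(d)$ roots. Since $\nu_t(\mu)$ is a probability measure on $(0,\infty)$, both assertions follow.
\end{proof}

\begin{Example}[independent roots]
Let $\lambda_1,\lambda_2,\dots$ be independent with any common law $\mu$ on $(0,\infty)$, and let $p_d(x)=\prod_{i\le d}(x-\lambda_i)$. For $t>2$, almost surely all but $o(d)$ roots of $p_d^{[t]}$ are positive, and their distribution tends to $\mu^{\boxtimes t}\boxtimes{\bf b}_{1/t}$. If $\mu$ has compact support in $(0,\infty)$, then almost surely all roots are positive for large $d$.
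\end{Example}

By Corollary~\ref{cor:simple}, as $t$ varies in a compact subset of $(2,\infty)$, roots can leave the real line only where $V$ is bounded. For comparable roots this region is governed by $L_t$. For polynomials with outlying roots or very wide gaps it is not, and the following statement remains open.

\begin{Conjecture}\label{conj}
For every real $t\ge2$ and every monic polynomial $p$ with positive roots, $p^{[t]}$ has only positive roots.
\end{Conjecture}

\end{document}
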